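\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\e}{\epsilon}
\newcommand{\pf}{\noindent\underline{proof}. }

\begin{document}

\title{A Gauss--Kuzmin theorem for the Pad\'e approximants of Gaussian and spherical noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
The characteristic polynomials of the Hankel pencils of a sequence are the Pad\'e denominators of its $Z$-transform. Their recurrence coefficients form a complex Jacobi matrix. For a stationary circular complex Gaussian sequence with a positive analytic spectral density, we prove that this matrix, seen from its $p$-th row, converges in law as $p\to\infty$. The limit is an explicit stationary two-sided Jacobi matrix that does not depend on the spectral density. Each diagonal entry is distributed as a uniform point of the Riemann sphere plus an independent standard Gaussian variable. Outside the unit circle, the normalized Pad\'e error converges in law to a normalized Gaussian power series times an independent holomorphic multiplicative chaos. The same limits hold for spherical noise and for every law absolutely continuous with respect to one of these Gaussian laws, in particular when a square-summable signal is present.

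{\it Key words}: random Hankel pencils; Pad\'e approximants; continued fractions; determinantal processes.

{\it MSC 2020}: 41A21, 60B20, 30B70, 60G55

\section*{Introduction}
Given complex moments $a_0,a_1,\dots$, form the Hankel matrices $H_p=(a_{i+j})_{0\le i,j<p}$ and $H_p^{(1)}=(a_{i+j+1})_{0\le i,j<p}$. The monic polynomial
$$Q_p(z)=\det(zH_p-H_p^{(1)})/\det H_p$$
is the denominator of the $[p-1,p]$ Pad\'e approximant $P_p/Q_p$ to $f(z)=\sum_{k\ge0}a_kz^{-k-1}$. Its zeros are the nodes of the exponential interpolation of $a_0,\dots,a_{2p-1}$. The problems of all orders are linked by the recurrence
$$Q_{p+1}=(z-A_p)Q_p-B_pQ_{p-1},$$
that is, by the formal continued fraction
$$f(z)=\cfrac{a_0}{z-A_0-\cfrac{B_1}{z-A_1-\cdots}}\;.$$
Here $B_p=h_p/h_{p-1}$ with $h_p=\det H_{p+1}/\det H_p$. The nodes are the eigenvalues of the leading $p\times p$ block of the tridiagonal matrix $J$ with rows $(B_p,A_p,1)$. The quality of the approximation is measured by the normalized error
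\begin{equation}\label{err}
G_p(z)=\frac{Q_p(z)^2}{h_p}\Big(f(z)-\frac{P_p(z)}{Q_p(z)}\Big)=\frac1z+\frac{A_p}{z^2}+\cdots,\qquad |z|>1.
\end{equation}

To recognize a signal by these means one must know what pure noise produces. Bessis and Perotti \cite{BP} proposed $J$ as the tool for separating the two, and found numerically that the poles of noise follow a universal law. Barone studied the condensed density of the poles for Gaussian white noise \cite{B05}. In \cite{B13} he showed that it is the same for all spherical noises and represented it by an integral of Schur functions. He also showed that the first coefficient $A_0=a_1/a_0$ is then uniform on the Riemann sphere. Dostoglou and Valettas \cite{DV} obtained clustering results away from the diagonal of the Pad\'e table.

This leaves open what the matrix $J$ of noise looks like far from its first row. For the continued fraction of a random real number, the corresponding question is answered by the Gauss--Kuzmin theorem, and the limit law of the normalized error was found in \cite{BJW}. For power series over a finite field the partial quotients are independent \cite{N}. Models of positive measures with independent continued fraction parameters are studied in \cite{DTV,MTW}. When the moments themselves are noise, $A_p$ and $B_p$ are rational functions of growing degree in all the preceding data, and no limit theorem for them seems to be known.

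We prove that a limit exists and construct it. Let $g_k,\tilde g_k,\xi_k$ be independent standard complex Gaussian variables, and put
$$g(z)=\sum_{k\ge0}g_kz^k,\qquad \tilde g(z)=\sum_{k\ge0}\tilde g_kz^k,\qquad \chi(z)=\sum_{k\ge1}\frac{\xi_k}{\sqrt k}z^k .$$
The zeros of $g$ form the Bergman determinantal process \cite{PV}, and $e^\chi$ is the holomorphic multiplicative chaos of \cite{NPS}. Define
\begin{equation}\label{G}
G=\frac{U}{\tilde g_0},\qquad
U(z)=\begin{cases} g(z)\,e^{\chi(z)},&|z|<1,\\[2pt]
z^{-1}\tilde g(1/z)\,e^{\overline{\chi(1/\bar z)}},&|z|>1.\end{cases}
\end{equation}
Give the finite zeros $\mu$ of $G$ independent fair signs and set
\begin{equation}\label{M}
M^\pm(z)=-\sum_{\mu\ \mathrm{of\ sign}\ \pm}\frac1{G'(\mu)(z-\mu)} .
\end{equation}
Finally define $(\alpha_j,\beta_j)_{j\in\mathbb Z}$ by the expansions at infinity $G=z^{-1}+\alpha_0z^{-2}+\cdots$ and
\begin{equation}\label{ab}
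M^+=\cfrac{\beta_0}{z-\alpha_{-1}-\cfrac{\beta_{-1}}{z-\alpha_{-2}-\cdots}}\;,\qquad
M^-=\cfrac{\beta_1}{z-\alpha_{1}-\cfrac{\beta_{2}}{z-\alpha_{2}-\cdots}}\;.
\end{equation}
The main result (Theorem \ref{main}) is that, for a centered stationary circular complex Gaussian sequence with a positive real-analytic spectral density,
$$(A_{p+j},B_{p+j})_{j\in\mathbb Z}\ \Longrightarrow\ (\alpha_j,\beta_j)_{j\in\mathbb Z},\qquad G_p\Longrightarrow G .$$
In particular $A_p\Rightarrow\tilde g_1/\tilde g_0+\bar\xi_1$, which is Barone's law for $A_0$ convolved with a standard Gaussian. Theorem \ref{ac} extends the result to spherical noise and to absolutely continuous changes of law. Real noise and general independent non-Gaussian noise are not covered, and no rate of convergence is claimed.

The proof starts from the fact that filtering the noise has no effect on the limit. A widely spread random filter can therefore be applied at no cost. After this filtering the zeros of $G_p$ are conditionally determinantal. Their intensity is the largest that such a process can have, and this determines the law of $G_p$.

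There are four sections. The first treats filtering, and the second the conditional law of the zeros. The third identifies the limit of $G_p$, and the fourth that of the Jacobi matrix.

\section{The Hankel determinants of filtered noise}
Let $\T$ be the unit circle, $\Omega=(\C\cup\{\infty\})\setminus\T$, and $\Lambda_r=\{|z|<r\}\cup\{1/r<|z|<\infty\}$ for $r<1$. Planar integrals are with respect to area. The Bergman kernel $K$ of $\C\setminus\T$ equals $\pi^{-1}(1-z\bar w)^{-2}$ when $z,w$ are on the same side of $\T$, and $0$ otherwise. We write $K^r$ for the Bergman kernel of $\Lambda_r$, and put $I_r=\int_{\Lambda_r}K(z,z)$.

A {\it white noise} is a random linear functional $W$, acting on functions of $x$ holomorphic near $\T$, such that the $W(x^k)$, $k\in\mathbb Z$, are independent standard complex Gaussians. Its law is preserved by isometries of $L^2(\T)$. A {\it filter} is a function $\phi=x^me^{t}$, where $m\in\mathbb Z$ and $t=\sum_{k\ne0}t_kx^k=t_++t_-$ is holomorphic near $\T$. Here $t_\pm$ are the parts with positive and negative powers. A family of filters is {\it bounded} if $|m|$ and $\|t\|_\rho=\sum|t_k|\rho^{-|k|}$ are bounded for some $\rho<1$. Put
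$$\cL(F)=W(\phi F),\qquad a_k=\cL(x^k),\qquad D_n(\phi)=\det H_n .$$
Up to a constant factor, this gives all the Gaussian sequences of the Introduction. Constant factors do not affect $A_n$, $B_n$ or $G_n$.

Let $\Delta$ be the Vandermonde determinant and $R_n(z)=\cL\big(Q_n(x)/(z-x)\big)$ for $z\in\Omega$. We use the classical identities
\begin{gather}
D_n(\phi)=\frac1{n!}\cL^{\otimes n}(\Delta^2),\qquad
Q_nR_{n-1}-Q_{n-1}R_n=h_{n-1},\label{heine}\\
Q_n(z)=\frac{D_n((z-x)\phi)}{D_n(\phi)},\qquad
R_n(z)=\frac{D_{n+1}(\phi/(z-x))}{D_n(\phi)},\label{QR}\\
G_n(z)=\frac{Q_n(z)R_n(z)}{h_n}=\frac1{h_n}\cL\Big(\frac{Q_n(x)^2}{z-x}\Big).\label{green}
\end{gather}
The last one extends (\ref{err}) to $\Omega$. Put $[z]=\log(1-z/x)$ for $|z|<1$ and $[z]=\log(1-x/z)$ for $|z|>1$. Up to a constant, $z-x$ is then the filter $xe^{[z]}$ or $e^{[z]}$, respectively.

The first lemma combines the rank-two averaging of localization theory \cite{AM} with a factorization familiar from Toeplitz determinants \cite{W}.

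\begin{lem}\label{apriori}
Fix $\rho<1$, let $\phi$ range over a bounded family, and for $n\ge2$ put
$$\cN=\log n+\log^+\|H_n^{-1}\|+\log^+\sup_{k\in\mathbb Z}\frac{|a_k|}{1+|k|}.$$
Then $P(\cN>C\log n+\lambda)\le Ce^{-\lambda}$. Moreover, for every $\tau$ of mean zero,
$$|D_n(\phi e^\tau)|\le|D_n(\phi)|\exp\big(C(\cN+\|\tau\|_\rho)^2\big).$$
\end{lem}
\pf
The function $C_n(x,y)=\sum_{i,j}(H_n^{-1})_{ij}x^iy^j$ is symmetric. Fix $x,y\in\T$. Since $|\phi|$ is bounded below, we can write
$$a_k=a_k'+c_n\zeta x^k+c_n\zeta'y^k,\qquad 0\le k\le 2n-2,$$
where $c_n=c/\sqrt n$, the variables $\zeta,\zeta'$ are standard complex Gaussians, and $a',\zeta,\zeta'$ are independent. The last two terms add matrices of rank one to $H_n$. So $D=\det H_n$ is affine in each of $\zeta,\zeta'$, and
$$\frac{\partial_\zeta D}{D}=c_nC_n(x,x),\qquad
\frac{\partial_\zeta\partial_{\zeta'}D}{D}=c_n^2\big(C_n(x,x)C_n(y,y)-C_n(x,y)^2\big).$$
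The logarithmic derivative of an affine function of a standard Gaussian exceeds $\lambda$ in modulus with probability at most $\lambda^{-2}$. Apply this to $D$ in each variable and to $\partial_\zeta D$ in $\zeta'$. It gives $|C_n(x,y)|\le\sqrt2\lambda/c_n$ outside probability $3\lambda^{-2}$. By Parseval's identity, $\|H_n^{-1}\|$ is at most the maximum of $|C_n|$ over pairs of $n$-th roots of unity. A union bound proves the first claim.

Let the $i$-th row of $T_\pm$, $0\le i<n$, consist of the coefficients of $1,\dots,x^{n-1}$ in $x^ie^{\tau_\pm}$. These matrices are unipotent. They and their inverses have norm at most $e^{\|\tau\|_\rho}$. The Hankel matrix of $\phi e^\tau$ has entries $\cL(x^ie^{\tau_+}\cdot x^je^{\tau_-})$, so it equals $T_+H_nT_-^T+X+Y$, where $X$ and $Y$ come from the discarded powers. The $k$-th coefficient of $e^{\tau_\pm}$ is at most $e^{\|\tau\|_\rho}\rho^{|k|}$. Hence
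$$|X_{ij}|\le\Theta\rho^{n-i},\qquad |Y_{ij}|\le\Theta\rho^{j},\qquad \Theta=e^{C(\cN+\|\tau\|_\rho)}.$$
Thus the $l$-th singular value $s_l$ of $(T_+H_nT_-^T)^{-1}(X+Y)$ is at most $\Theta^C\rho^{l/2}$. The ratio of the determinants is at most $\prod(1+s_l)$, which gives the second claim. $\Box$

\begin{lem}\label{stab}
Let $\phi$ range over a bounded family. Let $\theta(x)$ and $\kappa(x,y)$ be deterministic, of mean zero in each variable, and holomorphic and uniformly $O(1/n)$ for $x,y$ in a fixed annulus around $\T$. Put
$$\tilde D=\frac1{n!}\cL^{\otimes n}\Big(\Delta^2\exp\Big[\sum_i\theta(x_i)+\sum_{i,j}\kappa(x_i,x_j)\Big]\Big).$$
Then, uniformly, $\tilde D/D_n(\phi)\to1$ in probability and $E\log^+|\tilde D/D_n(\phi)|\to0$.
\end{lem}
\pf
Write $\kappa=\sum_{i,j\ne0}\kappa_{ij}x^iy^j$. Take auxiliary independent standard complex Gaussians $\zeta_{ij}$ and put
$$\eta(x)=\theta(x)+\sum\sqrt{\kappa_{ij}}\,(\zeta_{ij}x^i+\bar\zeta_{ij}x^j).$$
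Since $Ee^{\zeta a+\bar\zeta b}=e^{ab}$, we have $\tilde D=E_\zeta D_n(\phi e^\eta)$. The $\kappa_{ij}$ decay geometrically. So for some fixed $\rho$, the variable $\sqrt n\|\eta\|_\rho$ has Gaussian tails uniformly in $n$. Expand $D_n(\phi e^\tau)/D_n(\phi)=1+\sum_{k\ge1}d_k(\tau)$ in homogeneous polynomials of $\tau$. For large $n$, Lemma \ref{apriori} and Cauchy's estimate give
\begin{equation}\label{crude}
|\tilde D/D_n(\phi)|\le e^{C\cN^2},\qquad E_\zeta|d_k(\eta)|\le n^{-k/4}e^{C\cN^2}.
\end{equation}

We need a better bound for small $k$. Fix $\tau$ real on $\T$ with $\|\tau\|_\rho=1$, and consider $s\mapsto D_n(\phi e^{is\tau})$. By Jensen's formula it has at most $C\cN^2$ zeros in $|s|\le2$. Its law is invariant under real translations of $s$, because $e^{is\tau}$ is then unimodular. Hence it has a zero in $|s|<\delta=n^{-1/8}$ with probability at most $C\delta\log^2n$. If it has none, the Borel--Carath\'eodory inequality bounds $D_n(\phi e^{is\tau})/D_n(\phi)$ by $e$ on $|s|\le c\delta/\cN^2$. In that case $|d_k(\tau)|\le(C\cN^2/\delta)^k$ for all $k$.

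Write $\eta=\eta_1+i\eta_2$ with $\eta_1,\eta_2$ real on $\T$, and let $\lambda$ be uniform on $[-1,1]$. By Fubini's theorem and Markov's inequality, the following holds for $W$ outside an event of probability $n^{-1/9}$. We have $\cN\le C\log n$ and, with probability at least $1/2$ in $(\zeta,\lambda)$,
$$|d_k(\eta_1+\lambda\eta_2)|\le(Cn^{-3/8}\log^2n)^k\quad\hbox{for all }k.$$
The Carbery--Wright inequality \cite{CW} states that a polynomial $F$ of degree at most $d$ in a log-concave random vector satisfies $P(|F|\le\varepsilon E|F|)\le Cd\,\varepsilon^{1/d}$, with $C$ absolute. It extends by approximation to our countably many variables, and we use it with $d=2k$. Also, a polynomial $q$ of degree $k$ satisfies $|q(i)|\le C^k\int_{-1}^1|q|$. Therefore
$$E_\zeta|d_k(\eta)|\le(Ck^2n^{-3/8}\log^2n)^k .$$
Use this for $k\le\log^2n$ and (\ref{crude}) for larger $k$. We get $|\tilde D/D_n(\phi)-1|\le n^{-1/3}$ outside the exceptional event. By (\ref{crude}), that event contributes at most $C(n^{-1/9}E\cN^4)^{1/2}\to0$ to the expectation of $\log^+$. $\Box$

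Put $\cE(v,t)=\sum_k|k|v_{-k}t_k$ and $\cE(v)=\cE(v,v)$. The next proof uses a change of variable of size $1/p$, as in Johansson's proof of the strong Szeg\H o theorem \cite{J}.

\begin{teo}\label{filter}
Let $\phi_0=x^{m_0}e^{t^0}$ and $\phi=x^me^t$ range over a bounded family, and let $v=\log|\phi_0|$ on $\T$. There is a white noise $\hat W$, depending only on $W$, $p$ and $\phi_0$, such that for each fixed $j$ and $n=p+j$,
\begin{equation}\label{couple}
\frac{D_n(\phi_0\phi;\hat W)}{D_n(\phi;W)}=\exp\big(\cE(v,t+t^0)-\tfrac12\cE(v)\big)\,\mathcal R .
\end{equation}
Here $\mathcal R\to1$ in probability and $E\big|\log|\mathcal R|\big|\to0$, uniformly, as $p\to\infty$. In particular
\begin{equation}\label{szego}
E\log|D_n(\phi_0)|-E\log|D_n(1)|\to\tfrac12\cE(v).
\end{equation}
\end{teo}
\pf
The function $b=v_--v_+$ is imaginary on $\T$. For large $p$, $\psi(x)=xe^{b(x)/p}$ is a diffeomorphism of $\T$ with $|\psi'|=x\psi'/\psi$. Since $e^{2v_+}/\phi_0$ is unimodular,
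$$\hat W(F)=W\big((F\circ\psi)\,(x\psi'/\psi)^{1/2}\,e^{2v_+}/\phi_0\big)$$
is a white noise. Decompose
$$\log\frac{\psi(x)-\psi(y)}{x-y}=\Psi_0+\Psi_1(x)+\Psi_1(y)+\kappa(x,y),$$
where $\Psi_0$ is constant and $\Psi_1,\kappa$ have mean zero in each variable. All terms are $O(1/p)$ on a fixed annulus.

The quotient under the logarithm is $\sum c_ke_k$, where the $c_k$ are the Laurent coefficients of $e^{b/p}$ and $e_k=(x^{k+1}-y^{k+1})/(x-y)$. The mean of $e_k$ in $y$ is $x^k$ for $k\ge0$ and $0$ for $k<0$. The double mean of $e_ke_{-k}$ is $1-k$ for $k\ge1$. Expanding the logarithm gives $\Psi_1=-v_+/p+O(p^{-2})$ and
$$p^2\Psi_0=-\sum_{k>0}|v_k|^2-\sum_{k>0}(k-1)|v_k|^2+O(1/p)=-\tfrac12\cE(v)+O(1/p).$$
By (\ref{heine}), $D_n(\phi_0\phi;\hat W)=e^{n^2\Psi_0+n\theta_0}\tilde D$, with $\tilde D$ as in Lemma \ref{stab}. The constant $\theta_0$ and the mean-zero function $\theta$ are defined by
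$$\theta_0+\theta=\log\frac{(\phi_0\phi)\circ\psi}{\phi_0\phi}+2(v_++n\Psi_1)+\frac12\log\frac{x\psi'}{\psi}-\log\psi' .$$
Each of the four terms is $O(1/p)$. The first has mean $\cE(v,t+t^0)/p+O(p^{-2})$, and the others have mean $O(p^{-2})$. Lemma \ref{stab} now gives (\ref{couple}) with $\mathcal R\to1$ and $E\log^+|\mathcal R|\to0$.

Let $\Sigma(\phi)=E\log|D_n(\phi)|-\frac12\cE(\log|\phi|)$. Then (\ref{couple}) says that $E\log|\mathcal R|=\Sigma(\phi_0\phi)-\Sigma(\phi)$, so this difference is at most $o(1)$. Replacing $(\phi_0,\phi)$ by $(1/\phi_0,\phi_0\phi)$ gives the opposite inequality. Thus $E\log|\mathcal R|\to0$, and the remaining claims follow. $\Box$

Two consequences will be used. First, by (\ref{QR}) and (\ref{szego}),
$$E\log|G_p(z)|\to-\tfrac12\log\big|1-|z|^2\big| ,$$
and the difference of the two sides tends to $0$ locally uniformly in $\Omega$. Taking Laplacians gives, uniformly over bounded families of filters,
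\begin{equation}\label{count}
E\,\#\{\hbox{zeros of $G_p$ in }\Lambda_r\}\to I_r .
\end{equation}

Second, let $Z_p$ be the counting measure of the zeros of $Q_p$ in $\Omega$. For the pair $(G_p,Z_p)$ we use locally uniform and vague convergence on $\Omega$. Let hats refer to $(\phi_0,\hat W)$ and plain letters to $(1,W)$. Locally uniformly in $z$, Theorem \ref{filter} gives
\begin{equation}\label{transfer}
\frac{\hat G_p(z)}{G_p(z)}\stackrel{P}{\to}1,\qquad
\log\Big|\frac{\hat G_p(z)}{G_p(z)}\Big|\stackrel{L^1}{\to}0,\qquad
\log\Big|\frac{\hat Q_p(z)}{Q_p(z)}e^{-\cE(v,[z])}\Big|\stackrel{L^1}{\to}0 .
\end{equation}
{\it Whenever (\ref{transfer}) holds and one of $(G_p,Z_p)$, $(\hat G_p,\hat Z_p)$ converges in law, the other converges to the same limit.} Indeed, the second relation and the sub-mean inequality for $\log|G_p|$ and $\log|\hat G_p|$ transfer tightness. The first relation then identifies the limiting function. The Laplacian of the third shows that $\hat Z_p-Z_p\to0$ on smooth test functions, since $\cE(v,[z])$ is holomorphic in $z$.

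\section{The conditional law of the zeros}
Give the zeros of $Q_p$ the sign $+$ and those of $R_p$ the sign $-$. The zero of $G_p$ at infinity is never counted.

For each filter, almost surely all $D_p$ are nonzero, $Q_p$ has no zero on $\T$, and the zeros of $G_p$ are simple. To see this, note that the coefficients of $Q_p$ have a density, and that $Q_p$ and $R_p$ have no common zero by (\ref{heine}). Each of $a_{-1}$ and $a_{2p+1}$ has a density given all the other moments. Changing it adds a constant to $R_p/Q_p$ inside $\T$, or to $z^{2p+2}R_p/Q_p$ outside. Only countably many constants produce a multiple zero.

Fix $r<1$. If $u$ is holomorphic in $\Omega$ and $u\sim z^{-k-1}$ at infinity, let $\varrho_u$ be the probability density on $\Lambda_r^k$ proportional to
$$|\Delta(y)|^2\prod_{j=1}^k|u(y_j)|^2 .$$
It defines the determinantal process whose kernel is the projection of $L^2(\Lambda_r)$ onto $\{uq:\deg q<k\}$; see \cite{HKPV}. This space consists of holomorphic functions, so the intensity is at most $K^r(z,z)$.

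We now make the filter random. For $L>j\ge0$ put
$$\cT_j=\{t:\ |t_k|\le Lr^{|k|/2}-jr^{|k|}\ \hbox{for all }k\ne0\}.$$
Let $t$ be independent of $W$, with independent coefficients uniform in the discs that define $\cT_0$. The filters $e^t$, $t\in\cT_0$, form a bounded family. For fixed $r$ and $j$, $P(t\in\cT_j)\to1$ as $L\to\infty$.

A {\it state} is a pair $\omega=(W,t)$, with functional $W(e^t\,\cdot)$. We write $\omega\in\cT_j$ if $t\in\cT_j$. For $y\in\Lambda_r$, let $S_y$ add $[y]$ to $t$ and, if $|y|<1$, also replace $W$ by $W(x\,\cdot)$. Up to a constant, $S_y$ multiplies the functional by $x-y$. For $y\in\Lambda_r^k$ and $\e\in\{\pm1\}^k$ put $S_y^\e=\prod S_{y_j}^{\e_j}$. The $l$-th coefficient of $[y_j]$ is at most $r^{|l|}$ in modulus. Hence
\begin{equation}\label{inv}
\hbox{the laws of $\omega$ and $S_y^\e\omega$ coincide on }\cT_k .
\end{equation}

\begin{lem}\label{gibbs}
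Fix $d\ge0$ and $k\ge1$. For $\e\in\{\pm1\}^k$ put $p(\e)=d+\#\{j:\e_j=1\}$. Let $\sum_y^\e$ run over the $k$-tuples of distinct zeros of $G_{p(\e)}$ in $\Lambda_r$ with signs $\e$. Then $u=G_{p(\e)}/\prod(z-y_j)$ is a function $u(\sigma)$ of the reduced state $\sigma=S_y^\e\omega$, the same for all $y$ and $\e$. If $F(y,\sigma)\ge0$ vanishes for $\sigma\notin\cT_{2k}$, then for all $\e,\e'$,
\begin{equation}\label{bal}
E\sum_y{}^{\e}F(y,S_y^\e\omega)=E\sum_{y'}{}^{\e'}\int F(y,\sigma')\varrho_{u(\sigma')}(y)\,dy,\qquad\sigma'=S_{y'}^{\e'}\omega .
\end{equation}
\end{lem}
\pf
Call a state $\sigma$, with functional $\tilde\cL$, admissible if there is a monic $\tilde Q$ of degree $d$ with two properties:
\begin{itemize}
\item $\tilde\cL(x^j\tilde Q)=0$ for $0\le j<d+k$, and $h=\tilde\cL(x^{d+k}\tilde Q)\ne0$;
\item the zeros of $\tilde Q$ are simple, lie off $\T$, and are not zeros of $\tilde R(z)=\tilde\cL(\tilde Q/(z-x))$.
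\end{itemize}
Put $u=\tilde Q\tilde R/h$. Take $y$ with $\varrho_u(y)\ne0$, and let $\Pi_\pm=\prod_{\e_j=\pm1}(x-y_j)$ and $p=p(\e)$. For the functional $\tilde\cL(\Pi_-\Pi_+^{-1}\,\cdot)$, the polynomial $Q=\Pi_+\tilde Q$ is orthogonal of degree $p$. It has $R=\Pi_-\tilde R$ and the same $h$.

This functional has $D_p\ne0$. For suppose that $q$, of degree less than $p$, is orthogonal to all polynomials of degree less than $p$, and let $R_q$ be its Cauchy transform. Then $QR_q-qR$ is a polynomial that is $O(1/z)$, hence zero. So $q$ vanishes at the $p$ zeros of $Q$, and $q=0$. It follows that $Q=Q_p$, that $G_p=u\prod(z-y_j)$, and that $\tilde Q$ is unique.

Conversely, let $y$ occur in $\sum^\e$. The partial fraction expansion of $x^j/\Pi_-$ shows that $S^\e_y\omega$ is admissible, with $\tilde Q=Q_p/\Pi_+$. This proves the first claim.

Next we compute how the zeros move. We have $R_p(z)/Q_p(z)=\cL(q^2/(z-x))$ with $q=Q_p(x)/Q_p(z)$. A variation of $q$ vanishes at $x=z$, so by orthogonality it does not contribute to first order. Multiply $\cL$ by $1+s/(w-x)$ and differentiate at $s=0$. By (\ref{green}),
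$$\frac{d}{ds}\log\frac{R_p(z)}{Q_p(z)}=\frac{G_p(z)-G_p(w)}{(w-z)G_p(z)} .$$
Comparing residues at a simple zero $\mu$ of sign $\pm$ gives
\begin{equation}\label{dub}
\frac{d\mu}{ds}=\mp\frac{G_p(w)}{(w-\mu)G_p'(\mu)} .
\end{equation}
This is a form of Dubrovin's equation for the Toda hierarchy \cite{T}.

Fix $\omega$. Let $\mathcal V$ be the set of $(y,y')\in\Lambda_r^{2k}$ for which $\sigma=S_y^\e S_{y'}^{\e'}\omega$ is admissible and $\varrho_u(y)\varrho_u(y')\ne0$. On $\mathcal V$ the $y_i$ are simple zeros of $G_{p(\e)}$ for the state $S_{y'}^{\e'}\omega$, and the same holds with the roles exchanged. So $\mathcal V$ is locally the graph of a holomorphic map $y'\mapsto y$. By (\ref{dub}),
$$\frac{\partial y_i}{\partial y_j'}=-\e_i\e_j'\,\frac{u(y_j')\prod_{l\ne i}(y_j'-y_l)}{u(y_i)\prod_{l\ne i}(y_i-y_l)} .$$
By Cauchy's determinant formula, the squared modulus of the Jacobian is $\varrho_u(y')/\varrho_u(y)$. Summing over the fibres of $\mathcal V$ we get
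$$\int dy'\sum_yF(y,\sigma)\varrho_u(y')=\int dy\sum_{y'}F(y,\sigma)\varrho_u(y).$$
Take expectations. On the left, the integrand vanishes unless $S_{y'}^{\e'}\omega\in\cT_k$. By (\ref{inv}) this state can be replaced by $\omega$ for each fixed $y'$. The factor $\varrho_u(y')$ then integrates to $1$, giving the left side of (\ref{bal}). Replacing $S_y^\e\omega$ by $\omega$ on the right gives the right side. $\Box$

\section{The limit of the normalized error}
We first check that the function (\ref{G}) has the same conditional structure.

\begin{lem}\label{model}
The zeros of $G$ have intensity $K(z,z)$. Given $u=G/\prod_{\mu\in\Lambda_r}(z-\mu)$, the zeros in $\Lambda_r$ have density $\varrho_u$. Moreover $\sum_\mu|G'(\mu)|^{-1}<\infty$ almost surely.
\end{lem}
\pf
Conditioned on $g(\mu)=0$, the function $g$ has the law of $\frac{z-\mu}{1-\bar\mu z}g$; see \cite{PV}. The Kac--Rice formula therefore gives
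$$E\sum_{g(\mu)=0}F\Big(\mu,\frac{g}{z-\mu}\Big)=\frac1\pi\int_{|\mu|<1}\frac{1}{1-|\mu|^2}\,E\Big[|g(\mu)|^2F\Big(\mu,\frac{g}{1-\bar\mu z}\Big)\Big].$$
This gives the intensity. The Cameron--Martin formula gives
$$\frac{EF(\chi-\log(1-\bar\mu z))}{1-|\mu|^2}=E\big[|e^{\chi(\mu)}|^2F(\chi)\big].$$
This shift of $\chi$ divides $U$ by $1-\bar\mu z$ inside $\T$ and by $1-\mu/z$ outside. Let $U_k$ equal $U$ inside and $z^{-k}U$ outside. Combining the two formulas, for zeros inside $\T$,
\begin{equation}\label{gnz}
E\sum_\mu F\Big(\mu,\frac{U_k}{z-\mu}\Big)=\frac1\pi\int E\big[|U_{k+1}(\mu)|^2F(\mu,U_{k+1})\big].
\end{equation}
For zeros outside, the same computation in the variable $1/z$ gives (\ref{gnz}) with $|\mu|^{2k}F(\mu,-U_{k+1}/\mu)$ on the right. So (\ref{gnz}) holds on both sides of $\T$ whenever $F(\mu,cu)=|c|^{2k}F(\mu,u)$.

Apply this successively for $k=0,\dots,N-1$. For $F$ invariant under scaling of its second argument, the sum over $N$-tuples of distinct zeros satisfies
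$$E\sum_yF\Big(y,\frac U{\prod(z-y_j)}\Big)=\frac1{\pi^N}\int|\Delta(y)|^2E\Big[\prod_j|U_N(y_j)|^2F(y,U_N)\Big]dy .$$
Restricting $F$ to $y\in\Lambda_r^N$ and to functions with no zero in $\Lambda_r$ proves the second claim.

For $|z|<1$ a direct Gaussian computation gives
\begin{equation}\label{mom}
E|U(z)|=c(1-|z|^2)^{-3/4},\qquad E|U(z)|^{-1}=c'(1-|z|^2)^{1/4}.
\end{equation}
Thus (\ref{gnz}) gives $E\sum_{|\mu|<1}|U'(\mu)|^{-1}=\pi^{-1}\int_{|\mu|<1} E|U(\mu)|<\infty$. The zeros outside are treated by symmetry, and only finitely many have modulus above $2$. $\Box$

The next lemma shows that a maximal intensity determines the law of the whole function. Commutator expansions of the kind used in its proof appear in \cite{BD}, and densities between Palm measures of Bergman processes in \cite{BFQ}.

\begin{lem}\label{rigid}
Let $r_n\to1$. Let $u_n$ be deterministic, holomorphic in $\Omega$, without zeros in $\Lambda_{r_n}$, and asymptotic to $z^{-N_n-1}$ at infinity. Let $y$ have density $\varrho_{u_n}$ on $\Lambda_{r_n}^{N_n}$, with kernel $K_n$. If
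\begin{equation}\label{max}
\int_{\Lambda_s}K_n(z,z)\to I_s\quad\hbox{for every }s<1,
\end{equation}
then $F_n=u_n\prod(z-y_j)$ converges in law to $G$.
\end{lem}
\pf
Extend all kernels by zero to $\C^2$. We show that $F_n$ has a limit law expressed in terms of $K$ alone, and then identify it.

{\it Step 1: the kernels.} The difference $K^{r_n}-K_n$ is a projection. By (\ref{max}) its diagonal tends to $0$ in $L^1(\Lambda_s)$, and hence locally uniformly by subharmonicity. Therefore $K_n(\cdot,w)\to K(\cdot,w)$ in $L^2(\C)$, locally uniformly in $w$. Also $K_n\to K$ in $L^2(\C\times\Lambda_s)$ and strongly as operators.

{\it Step 2: the commutators.} We claim that $[\gamma,K_n]\to[\gamma,K]$ in Hilbert--Schmidt norm if $\gamma$ is bounded on $\C$ and Lipschitz near $\T$.

First take $\gamma_0=x^{-1}1_{|x|>1/2}$. Put $k_n=K_n(\cdot,0)/K_n(0,0)$. If $h$ is in the range of $K_n$, so is $(h-h(0)k_n)/x$. Hence
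$$(1-K_n)\gamma_0h=(1-K_n)\Big(h(0)\gamma_0k_n-1_{|x|\le1/2}\frac{h-h(0)k_n}{x}\Big).$$
With $h=K_nh'$, the bracket is an integral operator in $h'$. Its kernel converges in $L^2(\C^2)$, by Step 1 and the maximum principle in $x$. So $(1-K_n)\gamma_0K_n$ converges in Hilbert--Schmidt norm.

Since $K_n$ has finite rank,
$$\|(1-K_n)\bar\gamma_0K_n\|_{HS}=\|(1-K_n)\gamma_0K_n\|_{HS}.$$
The same equality holds for $K$. Indeed, in the orthonormal basis of monomials, $T=K\gamma_0K$ is a backward weighted shift inside $\T$ and a forward one outside, with weights tending to $1$. The difference of the two squared norms is $\sum_e(\|T^*e\|^2-\|Te\|^2)$. It telescopes to $1$ inside and to $-1$ outside. Thus $(1-K_n)\bar\gamma_0K_n$ converges strongly and its Hilbert--Schmidt norm converges to that of the limit. So it too converges in Hilbert--Schmidt norm.

This proves that $(\gamma_0(x)-\gamma_0(y))K_n(x,y)$ converges in $L^2(\C^2)$. For $x,y$ in a thin annulus around $\T$ we have $|\gamma(x)-\gamma(y)|\le C|\gamma_0(x)-\gamma_0(y)|$. On the rest of $\C^2$, Step 1 applies. The claim follows.

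{\it Step 3: the fluctuations.} Let $\gamma$ be real and as in Step 2. The centered version of $\sum\gamma(y_j)$ has variance $\frac12\|[\gamma,K_n]\|_{HS}^2$. Its characteristic function at $1$ is the determinant of $K_ne^{i\gamma}K_ne^{-iK_n\gamma K_n}$ on the range of $K_n$, namely
$$\det\Big(I+i\int_0^1K_ne^{is\gamma}(1-K_n)\cdot(1-K_n)\gamma K_n\,e^{-isK_n\gamma K_n}\,ds\Big).$$
By Step 2 the integral converges in trace norm. So the centered statistic converges in law, to a limit determined by $K$ and $\gamma$.

The variance of a statistic is at most $\int\gamma^2K_n(x,x)$. By truncation, the conclusion therefore remains true when $\gamma$ has logarithmic singularities in $\Omega$, including at infinity. It also holds under the reduced Palm measure $P_{n,z}$ at a point $z$. That measure is determinantal, with kernel $K_n$ minus the projection onto $K_n(\cdot,z)$, and this projection converges in Hilbert--Schmidt norm.

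{\it Step 4: the mean.} Put $\Phi_n(z)=E\log|F_n(z)|$. Fix $z,w\in\C\setminus\T$ and let
$$\gamma(x)=\log\Big|\frac{w-x}{z-x}\Big|^2,\qquad b_{n,z}(x)=\frac{|K_n(x,z)|^2}{K_n(z,z)} .$$
From the form of $\varrho_{u_n}$,
$$Y_n=\frac{dP_{n,w}}{dP_{n,z}}=\frac{K_n(z,z)}{K_n(w,w)}\Big|\frac{u_n(w)}{u_n(z)}\Big|^2\exp\sum_j\gamma(y_j).$$
The mean of $\log Y_n$ under $P_{n,z}$ is
$$m_n=\log\frac{K_n(z,z)}{K_n(w,w)}+2\Phi_n(w)-2\Phi_n(z)-\int\gamma\,b_{n,z}.$$
Its mean $m_n'$ under $P_{n,w}$ is given by the same formula with $b_{n,w}$. Jensen's inequality gives $m_n\le0\le m_n'$, and $m_n'-m_n$ converges by Step 1. So both means are bounded, locally uniformly in $z,w$.

By Step 3, $\log Y_n$ is then tight under $P_{n,w}$. This means that $Y_n$ is uniformly integrable under $P_{n,z}$. Under $P_{n,z}$, $\log Y_n-m_n$ converges in law to a variable $X$ determined by $K,z,w$. Since $Y_n$ has mean $1$, we get $m_n\to-\log Ee^X$. Thus $\Phi_n(w)-\Phi_n(z)$ converges. The additive constant is fixed by Jensen's formula,
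$$\frac1{2\pi}\int_0^{2\pi}\Phi_n(2e^{i\vartheta})\,d\vartheta=-\log2+\int_{|x|>2}\log\frac{|x|}2\,K_n(x,x).$$
So $\Phi_n$ converges, boundedly on compact subsets of $\C\setminus\T$, to a function determined by $K$.

The variance of $\log|F_n(z)|$ is also locally bounded. By the sub-mean inequality $F_n$ is tight, and its limits satisfy $F(0)\ne0$. For a real test function $\varphi$, the variable $\int\varphi\log|F_n|$ is a constant plus a statistic covered by Step 3. So the law of $\log|F|$, as a distribution, is the same for all limits.

{\it Step 5: the phase.} As $F\sim1/z$, it remains only to find the conditional law of $\arg F(0)$. For an integer $l\ne0$,
$$\Big|E\exp\Big(il\arg F_n(0)+i\int\varphi\log|F_n|\Big)\Big|=|\det K_n\nu K_n|,$$
where $\nu=(x/|x|)^le^{i\gamma}$ with $\gamma$ real and continuous, and the determinant is taken on the range of $K_n$.

A Toeplitz operator on the Bergman space of a disc, with a bounded symbol that is continuous and nonzero near the boundary, is Fredholm. Its index is minus the winding number \cite{C}. So $K\nu K$ has indices $-l$ and $l$ on the two sides of $\T$, and it annihilates a nonzero vector in the range of $K$. By strong convergence, the least singular value of the contraction $K_n\nu K_n$ tends to $0$, and so does its determinant. Hence $\arg F(0)$ is uniform and independent of $|F|$.

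{\it Step 6: identification.} Condition $G$ as in Lemma \ref{model}, with $r=r_n$. The conditional kernels are at most $K^{r_n}$ on the diagonal and have mean $K(z,z)$ there. So they satisfy (\ref{max}) in probability, and almost surely along a subsequence. The conditional laws of $G$ therefore converge to the common limit just found. Their average is always the law of $G$. $\Box$

\begin{teo}\label{error}
For every filter, $G_p$ together with the signs of its zeros converges in law to $G$ with independent fair signs.
\end{teo}
\pf
Use the random filter of Section 2. Let $N=N_++N_-$ count the zeros of $G_p$ in $\Lambda_r$, and let $N^s$ count those in $\Lambda_s$, $s<r$. Let $\sigma$ be the state reduced by all $N$ zeros. For an integer $k\ge2$ put
$$\mathcal G=\{N\le k,\ \sigma\in\cT_{2k}\}\supset\{N\le k,\ t\in\cT_{3k}\}.$$
Apply Lemma \ref{gibbs} to $N$-tuples, with $\e=\e'$ and with $F$ supported where $u$ has no zero in $\Lambda_r$. It shows that on $\mathcal G$, given $(\sigma,N_+,N_-)$, the zeros have density $\varrho_{u(\sigma)}$. Since this density is symmetric, the signs are arranged uniformly, independently of the positions.

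We must check that little intensity is lost off $\mathcal G$. Apply (\ref{bal}) to $k$-tuples, with $\e'=\e$ and
$$F(y,\sigma)=1_{\sigma\in\cT_{2k}}\frac{\#\{j:y_j\in\Lambda_s\}}{k(N-1)(N-2)\cdots(N-k+1)} .$$
Here $N$ is a function of the reduced state, namely $k$ plus the number of zeros of $u$ in $\Lambda_r$. Sum over $\e$, choosing $d$ so that $p(\e)=p$. Since $\varrho_u$ has intensity at most $K^r$, we get
$$E[N^s;\,N\ge k,\,t\in\cT_{3k}]\le\frac{EN}k\int_{\Lambda_s}K^r(z,z).$$
Also, (\ref{count}) holds uniformly in $t\in\cT_0$. So, with $\delta=P(t\notin\cT_{3k})$,
$$\limsup_pP(\mathcal G^c)\le\frac{I_r}k+\delta,\qquad
\limsup_pE[N^s;\mathcal G^c]\le\frac{I_r}k\int_{\Lambda_s}K^r(z,z)+I_r\delta .$$

For each $r$ choose $k$ with $I_r/k\le1-r$, and then $L$ with $(1+I_r)\delta\le1-r$. Let $r=r_p\to1$ so slowly that these bounds hold up to $o(1)$, and that (\ref{count}) for each fixed radius and (\ref{transfer}) hold uniformly over $\cT_0$. Then $P(\mathcal G)\to1$ and $E[N^s;\mathcal G]\to I_s$ for all $s$. The conditional kernels are at most $K^{r_p}$ on the diagonal, so they satisfy (\ref{max}) in probability. Lemma \ref{rigid}, applied conditionally along subsequences, gives $G_p\Rightarrow G$. It also follows from (\ref{max}) that $N\to\infty$ in probability.

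It remains to show that $q=N_+/N\to1/2$. Apply (\ref{bal}) to pairs, with $\e=(+,+)$, $\e'=(+,-)$ and $F=1_{\sigma\in\cT_4}1_{N\ge n_0}/(N(N-1))$. The right side concerns $G_{p-1}$, for which $N_+N_-\le N^2/4$ as well. So
$$E\Big[\frac{N_+(N_+-1)}{N(N-1)};\,N\ge n_0,\,t\in\cT_6\Big]\le\frac{n_0}{4(n_0-1)} .$$
Hence $\limsup Eq^2\le1/4$. The choice $\e=(-,-)$ gives $\limsup E(1-q)^2\le1/4$ in the same way. Since $q^2+(1-q)^2=\frac12+2(q-\frac12)^2$, we have $q\to1/2$ in probability. The signs in any compact subset of $\Omega$ thus become independent and fair.

This proves the theorem for the random filters. By (\ref{transfer}) it follows for white noise, and then for every fixed filter. $\Box$

\section{The limit of the Jacobi matrix}
Put $M_p^+=B_pQ_{p-1}/Q_p$ and $M_p^-=R_{p+1}/R_p$. The recurrence and (\ref{heine}) give
\begin{gather}
M_p^+=\frac{B_p}{z-A_{p-1}-M_{p-1}^+},\qquad M_p^-=\frac{B_{p+1}}{z-A_{p+1}-M_{p+1}^-},\label{ric}\\
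M_p^++M_p^-=z-A_p-\frac1{G_p},\qquad
M_p^+=-\sum_{Q_p(\mu)=0}\frac1{G_p'(\mu)(z-\mu)} .\label{sum}
\end{gather}
The last sum runs over all $p$ poles, whereas Theorem \ref{error} describes only those away from $\T$. We must show that the others contribute nothing in the limit.

\begin{teo}\label{main}
Let $(a_k)$ be a centered stationary circular complex Gaussian sequence with a positive real-analytic spectral density. The expansions (\ref{ab}) exist almost surely, with all $\beta_j\ne0$. As $p\to\infty$,
$$\big(G_p,\,(A_{p+j},B_{p+j})_{j\in\mathbb Z}\big)\ \Longrightarrow\ \big(G,\,(\alpha_j,\beta_j)_{j\in\mathbb Z}\big),$$
for locally uniform convergence on $\Omega$ and coordinatewise convergence of sequences. The limit sequence is stationary. Each $\alpha_j$ has the law of $\tilde g_1/\tilde g_0+\bar\xi_1$. This law is rotation invariant, with
$$P(|\alpha_j|>R)=\int_0^\infty\exp\Big(-s-\frac{R^2s}{1+s}\Big)ds .$$
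\end{teo}
\pf
{\it Tightness.} By Theorem \ref{error} and (\ref{sum}), $A_{p+j}$ and the Laurent coefficients at infinity of $M^+_{p+j}+M^-_{p+j}$ are tight for each $j$. The coefficient of $z^{-1}$ is $B_{p+j}+B_{p+j+1}$. Therefore the coefficient of $z^{-3}$ for $j=0$ satisfies
$$B_p(A_{p-1}^2+B_{p-1})+B_{p+1}(A_{p+1}^2+B_{p+2})=-2B_p^2+(1+|B_p|)\,O_P(1).$$
So $B_p$ is tight. The function $V_p=1+2M_p^+G_p=1+2Q_{p-1}R_p/h_{p-1}$ is holomorphic in $\Omega$. By (\ref{heine}) it equals $\mp1$ at the zeros of sign $\pm$, and
\begin{equation}\label{V}
V_p^2=1+4B_pG_pG_{p-1}.
\end{equation}
So $V_p$ is tight too.

Pass to a subsequence along which all these objects converge jointly in law, at all levels $p+j$. No $B_{p+j}$ has limit zero. Otherwise (\ref{V}) would make the limit of $V_{p+j}$ constant on $|z|>1$, where there are zeros of both signs. Let $G,V,B$ be the limits at level $p$, and put $M=(V-1)/(2G)$. This function vanishes at infinity. Its poles are the zeros of sign $+$, with residues $-1/G'(\mu)$. We show that $M=M^+$.

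{\it Boundary values.} For fixed $w\in\C\setminus\T$, multiply $\cL$ by $w-x$. The new monic orthogonal polynomial of degree $p-1$ is
$$\frac{Q_p(x)-Q_{p-1}(x)Q_p(w)/Q_{p-1}(w)}{x-w},$$
and its $h$ equals $h_p/M_p^+(w)$. Let $G^w=z^{-1}+A^wz^{-2}+\cdots$ be its normalized error. Using $B_pR_{p-1}/R_p=M_p^++1/G_p$, we find
\begin{gather}
G^w(z)=G_p(z)\frac{\big(M_p^+(w)-M_p^+(z)\big)\big(M_p^+(w)-M_p^+(z)-1/G_p(z)\big)}{(w-z)M_p^+(w)},\label{chr1}\\
A^w=w-M_p^+(w)-B_p/M_p^+(w).\label{chr2}
\end{gather}
The new functional is again a filtered white noise, up to a constant. So $G^w\Rightarrow G$ and $A^w\Rightarrow\alpha_0$ by Theorem \ref{error}.

By (\ref{chr2}), $|M_p^+(w)|\le|w|+|B_p|^{1/2}+|A^w|$. Hence $|M(w)|-|w|-|B|^{1/2}$ is stochastically dominated by $|\alpha_0|$, which is integrable. On each event $\{|B|\le C\}$ the variables $M(w)$, $|w|\le2$, are therefore uniformly integrable.

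Now take $w=se^{i\vartheta}$ and $w^*=e^{i\vartheta}/s$, and put $X=M(w)-M(w^*)$. Passing to a further joint limit in (\ref{chr1}) gives
$$X\big(X-1/G(w^*)\big)=(w-w^*)M(w)\,Y/G(w^*),$$
where $Y$ has the law of $G(w^*)$. By (\ref{G}), both $|Y|$ and $|G(w^*)|$ are $(1-s)^{-1/2+o_P(1)}$ as $s\to1$, uniformly in $\vartheta$. So the right side and $1/G(w^*)$ tend to $0$ in probability, and hence so does $X$. By uniform integrability, $\int|X|\,d\vartheta\to0$ in probability, and $\int|M(w)|\,d\vartheta$ stays tight.

{\it Identification.} For $z\in\Lambda_s$ the residue theorem gives
$$M(z)+\sum_{\mu\in\Lambda_s\ \mathrm{of\ sign}\ +}\frac1{G'(\mu)(z-\mu)}
=\frac1{2\pi}\int_0^{2\pi}\Big(\frac{w^*M(w^*)}{z-w^*}-\frac{wM(w)}{z-w}\Big)d\vartheta .$$
The right side tends to $0$ in probability, and the sum converges absolutely by Lemma \ref{model}. Thus $M=M^+$.

Apply the same formula to $z-\alpha_0-1/G$, which has residue $-1/G'(\mu)$ at every zero. The linear part contributes nothing to the integral. The contribution of $1/G$ tends to $0$ by (\ref{mom}) and its analogue outside $\T$. So $z-\alpha_0-1/G=M^++M^-$, and by (\ref{sum}) the limit of $M_p^-$ is $M^-$.

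By (\ref{ric}), the limits of $A_{p+j},B_{p+j}$ are coefficients of continued fractions (\ref{ab}) for $M^\pm$. No limit of a $B_{p+j}$ vanishes, so these coefficients are determined by $M^\pm$. The limit law is thus the same along every subsequence. It is stationary because $p$ may be replaced by $p+1$.

Finally, (\ref{G}) gives $\alpha_0=\tilde g_1/\tilde g_0+\bar\xi_1$. Given $|\tilde g_0|^2=s$, this is a complex Gaussian of variance $1+1/s$, which gives the integral. $\Box$

The classical Gauss--Kuzmin theorem allows any absolutely continuous initial law. The same is true here.

\begin{teo}\label{ac}
Let $(a_k)_{k\ge0}=c\,(a_k')_{k\ge0}$, where $c\ne0$ is a random scalar. Suppose that the law of $(a_k')_{k\ge0}$ is absolutely continuous with respect to that of a sequence in Theorem \ref{main}. Then the convergence in Theorem \ref{main} holds, with $G_p$ restricted to $|z|>1$.
\end{teo}
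\pf
The scalar has no effect. We first work under the Gaussian law and show that $\Gamma_p=Q_p^2/h_p\to0$ in probability, locally uniformly in $|z|<1$.

The spectral density is bounded below, so the sequence contains an independent white summand. Resample the terms of negative index of this summand. This leaves $\Gamma_p$ and the law of $G_p$ unchanged. By (\ref{green}), it changes $G_p$ in the disc by $\Gamma_p\check g$, where $\check g$ is independent of $\Gamma_p$ and is distributed as a constant multiple of $g$. Hence $\Gamma_p\check g$ is tight, and so is $\Gamma_p$ by the maximum principle. For any limit $\Gamma$, (\ref{mom}) gives
$$E|\Gamma(z)|\le 2E|G(z)|/E|\check g(z)|\le C(1-|z|)^{-1/4}.$$
On the other hand, where $\Gamma\not\equiv0$, it has double zeros exactly at the points of sign $+$. In the disc these form the determinantal process with kernel $K/2$, by \cite{PV}. The sum of $\log^+(s/|\mu|)$ over them has mean $-\frac14\log(1-s^2)$ and bounded variance. By Jensen's formula, the mean of $|\Gamma|$ on $|z|=s$ is then at least $(1-s)^{-1/2+o_P(1)}$. This contradicts the previous bound unless $\Gamma\equiv0$ almost surely.

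Now replace $a_0,\dots,a_l$ by zeros, with $l$ fixed. On polynomials this adds to $\cL$ a functional $\mathcal S$ with $|\mathcal S(F)|\le C\|F\|$. Here $\|F\|=\max_{|x|\le1/2}|F|$, and $C$ is random but independent of $p$. Stars will refer to the new sequence. A monic $Q_p^*$ of degree $p$ is orthogonal for $\cL+\mathcal S$ exactly when
$$Q_p^*(x)=Q_p(x)-\mathcal S\big(C_p(x,\cdot)Q_p^*\big),\qquad
C_p(x,y)=\frac{Q_p(x)Q_{p-1}(y)-Q_{p-1}(x)Q_p(y)}{h_{p-1}(x-y)} .$$
Since $B_p$ is tight and $\Gamma_p,\Gamma_{p-1}\to0$, the kernel $C_p$ tends to $0$ in probability, locally uniformly in the bidisc. So with probability tending to $1$ the equation has a unique solution, and $\|Q_p^*\|\le2\|Q_p\|$.

The coefficients of $x^{p-1}$ in $Q_p$ and $Q_p^*$ differ by $\mathcal S(Q_{p-1}Q_p^*)/h_{p-1}$. Also $h_p^*/h_p-1=\mathcal S(Q_pQ_p^*)/h_p$. Both quantities tend to $0$ in probability. Therefore $A_p^*-A_p\to0$ and $B_p^*-B_p\to0$ in probability.

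Let $X_p$ be a fixed bounded uniformly continuous function of finitely many $A_{p+j},B_{p+j}$. We have shown that, for each $l$, $X_p$ is within $o(1)$ in probability of a variable measurable for $\mathcal F_l=\sigma(a_k:k>l)$. If $Y$ is the density of the new law, then
$$E[YX_p]-E\big[E(Y\mid\mathcal F_l)X_p\big]\to0 .$$
A Gaussian sequence with a positive continuous spectral density has a trivial tail, so $E(Y\mid\mathcal F_l)\to1$ in $L^1$. Hence $E[YX_p]-EX_p\to0$, which proves the convergence of the coefficients.

The Laurent coefficients of $G_p$ at infinity are fixed polynomials in the $A_{p+j},B_{p+j}$, and absolute continuity preserves tightness. The joint convergence with $G_p$ on $|z|>1$ follows. $\Box$

Theorem \ref{ac} covers the spherical processes of \cite{B13}, including the spherical $\alpha$-stable ones. By Schoenberg's theorem \cite{S}, an infinite sequence whose finite-dimensional laws are spherical with densities is an independent nonzero random multiple of Gaussian white noise. By the Cameron--Martin theorem, a deterministic square-summable signal, such as a finite sum of damped exponentials, may be added to this noise or to that of Theorem \ref{main}. The limit law of the distant rows of $J$ thus depends neither on the color of the noise nor on such a signal.

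In \cite{BP} the matrix $J$ is regarded as an operator whose spectrum consists of the unit circle and the signal poles, with the $Z$-transform as an entry of its resolvent. For the noises considered here, this description cannot hold literally.

\begin{cor}
Under the assumptions of Theorem \ref{ac}, almost surely the sequence $(A_p)$ is dense in $\C$, and $\sup_p|G_p(z)|=\infty$ for every $z$ with $1<|z|<\infty$. Consequently, for no such $z$ does $z-J$ have a bounded two-sided matrix inverse on $\ell^2$ whose first entry is $f(z)/a_0$.
\end{cor}
\pf
Let $O$ be an open set of holomorphic functions on $|z|>1$ with $P(G\in O)>0$. Suppose that the event that $G_p\notin O$ for all $p\ge p_0$ has positive probability. Conditioning on it gives another law covered by Theorem \ref{ac}, which is a contradiction. So almost surely $G_p\in O$ infinitely often.

Apply this to countably many sets $O$: those requiring $\alpha_0$ to lie in a rational disc, and those requiring $|G|>m$ on a closed rational disc in $|z|>1$. Each has positive probability by (\ref{G}). This proves the first two claims.

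The equations $(z-J)X=X(z-J)=I$ determine a matrix $X$ from $X_{00}$. The solution with $X_{00}=f(z)/a_0$ is $X_{ij}=\cL(Q_iQ_j/(z-x))/h_j$. Its diagonal is $(G_p(z))_p$, which is unbounded. $\Box$

\end{document}
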